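\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,graphicx}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\wpriv}{w_{\mathrm{priv}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Noninteractive Locally Private Learning of Linear and Multi-Index Models:\\
The Dimension Enters Additively}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study convex risk minimization under local differential privacy (LDP) when every user sends a single message. For $1$-Lipschitz generalized linear losses in dimension $p$, Wang, Smith and Xu reached excess risk $\alpha$ with $p\cdot(\epsilon\alpha)^{-O(1/\alpha^3)}$ users. We show that the dimension need not be multiplied by an exponential: $O(p/(\epsilon^2\alpha^4))+e^{O(1/\alpha)}/\epsilon^2$ users suffice under pure $\epsilon$-LDP. The coefficient of $p$ is optimal up to an absolute constant, already for the hinge loss.

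More generally, suppose that each user's loss depends on the parameter through $k$ linear forms. We prove that the worst-case sample complexity is
\[
\Theta\Big(\frac{kp}{\epsilon^2\alpha^4}\Big)+\frac1{\epsilon^2}\Big(1+\frac{k}{\alpha p}\Big)^{\Theta(p)}
\]
for all $1\le k\le p$ and $\epsilon\le 1$, provided that $p$ and $1/\alpha$ exceed absolute constants. All hidden constants are absolute. The formula covers the whole range from generalized linear losses ($k=1$) to arbitrary Lipschitz convex losses ($k=p$).
\end{abstract}

\section{Introduction}

Many learning problems are posed on records that their owners do not want to disclose. Differential privacy \citep{DMNS06} limits what the result of a computation reveals about any one record. In its central model, a trusted curator holds the raw data. In its local model there is no curator, and each owner, called a player, randomizes her record before anything leaves her device.

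A local protocol is easiest to deploy when it is noninteractive, so that each player reports once and no report depends on another. This requirement fits poorly with optimization, where the next gradient to be measured usually depends on the previous ones. This paper determines what the requirement costs for linear models, and for models built from several linear forms.

\paragraph{Problem Setting}
Let $\cC$ be a nonempty closed convex subset of the Euclidean unit ball $\B_p\subset\R^p$, and let $\ell(w;z)$ be the loss of the parameter $w$ on the record $z$. A dataset $D=(z_1,\dots,z_n)$ has empirical risk $L(w;D)=\frac1n\sum_i\ell(w;z_i)$. A distribution $\cP$ has population risk $L_\cP(w)=\E_{z\sim\cP}\,\ell(w;z)$. The two excess risks of an output $\wpriv\in\cC$ are
\[
\Err_D(\wpriv)=L(\wpriv;D)-\min_{w\in\cC}L(w;D),\qquad
\Err_\cP(\wpriv)=L_\cP(\wpriv)-\min_{w\in\cC}L_\cP(w).
\]
For the second, the records are drawn i.i.d.\ from $\cP$. The \emph{sample complexity} $n^*$ is the least integer such that, for every $n\ge n^*$, some noninteractive $\epsilon$-LDP protocol with $n$ players has expected excess risk at most $\alpha$ on every dataset (respectively, every distribution).

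With sequential interaction, $\Theta(p/(\epsilon^2\alpha^2))$ players are necessary and sufficient for $1$-Lipschitz convex losses \citep{DJW13}. Without interaction, the general-purpose protocol of \citet{STU17} uses a number of players exponential in $p$. \citet{WSX19} brought the dependence on $p$ down to linear for generalized linear losses.

\begin{theorem}[\citealp{WSX19}]\label{thm:wsx}
Let $\ell(w;x,y)=f(y\ip wx)$, where $f$ is convex and $1$-Lipschitz, $\|x\|\le1$ and $|y|\le1$. There is a noninteractive $(\epsilon,\delta)$-LDP protocol with expected excess empirical risk at most $\alpha$ for
$n=\tilde O\big(p\,d^{6d}C^d\epsilon^{-4d-4}\alpha^{-2}\big)$. Here $d=O(1/\alpha^3)$, $C$ is a constant, and the dependence on $\delta$ is suppressed.
\end{theorem}

Some term exponential in a power of $1/\alpha$ is unavoidable \citep{DF20}. In Theorem~\ref{thm:wsx}, however, that term is paid once for every coordinate.

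\paragraph{Our Contributions}
We address the following question.
\begin{quote}\em
Must the exponential cost of noninteraction multiply the dimension? If not, how many players does each additional dimension cost, and what changes when a loss depends on more than one inner product?
\end{quote}

Say that a loss has \emph{rank $k$} if each function $\ell(\cdot\,;z)$ depends on $w$ only through $k$ linear forms, which may depend on $z$. Define
\[
\Phi=\Phi(p,k,\alpha)=\Big(1+\frac{k}{\alpha p}\Big)^{p},
\]
which is at most $e^{k/\alpha}$ in every dimension.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C,\alpha_0,p_0>0$ such that the following holds for all $1\le k\le p$, $\epsilon\in(0,1]$ and $\alpha\in(0,\frac12]$, and for both notions of excess risk.
\begin{enumerate}
\item[(a)] For every convex $1$-Lipschitz loss of rank $k$ and every $\cC$,
\[
n^*\le\frac{C}{\epsilon^2}\Big(\frac{kp}{\alpha^4}+\Phi^{C}\Big).
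\]
\item[(b)] If $p\ge p_0$ and $\alpha\le\alpha_0$, then for $\cC=\B_p$ and some convex $1$-Lipschitz loss of rank $k$,
\[
n^*\ge\frac{c}{\epsilon^2}\Big(\frac{kp}{\alpha^4}+\Phi^{c}\Big).
\]
For $k=1$ this holds for the hinge loss $[\frac12-y\ip wx]_+$.
\end{enumerate}
\end{theorem}

In the setting of Theorem~\ref{thm:wsx}, the coefficient of $p$ thus falls from $(\epsilon\alpha)^{-O(1/\alpha^3)}$ to $\Theta(\epsilon^{-2}\alpha^{-4})$. Once $p\ge e^{C/\alpha}$, the sample complexity of the hinge loss is $\Theta(p/(\epsilon^2\alpha^4))$ with no logarithmic gap. This is $\Theta(\alpha^{-2})$ times the interactive bound. The second term of the theorem is $e^{\Theta(k/\alpha)}$ for $p\ge k/\alpha$, and it is $(1/\alpha)^{\Theta(p)}$ for $k=p$.

The protocol rests on the fact that, up to error $O(\alpha)$, all gradients of the risk lie in one subspace of dimension $O(k/\alpha^2)$. Each player sends one private bit that helps to locate this subspace. She sends a second private bit about the value of a modified loss at a random point. From the second bit the server can form a gradient estimate at any point it later chooses. That estimate has exponentially large variance in every direction, but the server keeps only its projection on the subspace. The players never need to know the subspace, so one round is enough.

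\section{Related Work}

\citet{KLNRS11} related local learning to statistical queries and gave the first learning problem for which interaction helps exponentially. \citet{DanielyF19} obtained such separations for natural concept classes. \citet{ENU20} and \citet{ENP22} characterized noninteractive query release and agnostic classification by approximate factorization norms.

Table~\ref{tab} lists the results on convex risk minimization that are closest to ours. \citet{ZMW17} introduced polynomial approximation of the gradient for generalized linear losses with bounded higher derivatives. \citet{WSX19} removed the smoothness assumption, and the journal version of their work \citep{WGSX20} has the same bound. \citet{WSX19} also asked whether linear dependence on $p$ extends to all losses $f(\ip wx,y)$. These have rank one, so Theorem~\ref{thm:main} covers them. The closest lower bound is that of \citet{DF20}.

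\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\resizebox{\textwidth}{!}{%
\begin{tabular}{|c|c|c|}
\hline
Reference & Number of players & Convex $1$-Lipschitz losses covered\\ \hline
\citet{STU17} & $\tilde O(2^p\alpha^{-(p+1)}\epsilon^{-2})$ & all\\ \hline
\citet{WSX19,WGSX20} & $p\cdot(\epsilon\alpha)^{-O(1/\alpha^3)}$ & $f(y\ip wx)$\\ \hline
\citet{DF20} & at least $\exp(\Omega(\min\{p^{0.16},\alpha^{-0.19}\}))$ & $f(y\ip wx)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & $\epsilon^{-2}\big[\Theta(p\alpha^{-4})+(1+\frac1{\alpha p})^{\Theta(p)}\big]$ & hinge loss; $f(\ip wx,y)$\\ \hline
\textbf{Theorem~\ref{thm:main}} & $\epsilon^{-2}\big[\Theta(kp\alpha^{-4})+(1+\frac k{\alpha p})^{\Theta(p)}\big]$ & rank $k$\\ \hline
\end{tabular}}
\caption{Worst-case sample complexity of noninteractive protocols with excess risk $\alpha$. The second row is for $(\epsilon,\delta)$-LDP and omits the dependence on $\delta$.}\label{tab}
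\end{table}

Several of our tools come from earlier work. The bit that locates the subspace is a version of the mean estimation randomizer of \citet{DJW13}. Projecting noisy gradients on a top eigenspace has been used in the central model, with public data \citep{ZWB21}. Reweighting Gaussian samples to estimate a smoothed gradient at other points comes from parallel optimization \citep{BJLLS19,CJJLLST23}. We combine it with band-limited deconvolution \citep{SC90}, using the kernel of \citet{Bohman60}.

In our lower bounds, part of the population reveals a key that arrives too late to be used, as in the masked parity problem of \citet{KLNRS11}. Matching low frequencies is a form of moment matching \citep{LNS99}, which \citet{DF20} brought to this problem. The passage from rank one to rank $k$ is modeled on block composition in communication complexity \citep{SZ09,Sherstov11}.

\section{Preliminaries}

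\paragraph{Assumption 1}
For every record $z$ we have $\ell(w;z)=g_z(U_zw)$, where $U_z\in\R^{k\times p}$ has orthonormal rows and $g_z:\R^k\to\R$ is convex and $1$-Lipschitz.

\medskip
This is the formal meaning of a convex $1$-Lipschitz loss of rank $k$. It includes every loss $f(Xw,y)$ in which $X\in\R^{k\times p}$ has operator norm at most $1$ and $f(\cdot,y)$ is convex and $1$-Lipschitz: let the row space of $U_z$ contain that of $X$. A convex $1$-Lipschitz function given only on $\B_k$ extends to $\R^k$ with the same properties.

Norms are Euclidean for vectors and operator norms for matrices. We write $[t]_+=\max\{t,0\}$, $P\phi=\int\phi\,dP$ and $\hat f(\xi)=\int f(u)e^{-\mathrm{i}\ip\xi u}du$. The letters $c,C$ denote positive absolute constants whose values may change. All spaces are standard Borel and all maps are measurable.

For $A>0$, the function $t\mapsto(1+A/t)^t$ is increasing, and $1+\theta A\le(1+A)^\theta$ for $\theta\ge1$. Hence
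\begin{equation}\label{eq:Phi}
1+k/\alpha\le\Phi\le e^{k/\alpha},\qquad
\Phi(p,k,\alpha/\theta)\le\Phi(p,k,\alpha)^\theta\quad(\theta\ge1).
\end{equation}
In particular, $\Phi^C$ absorbs factors polynomial in $k/\alpha$.

\paragraph{Local privacy.}
\begin{definition}
A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(z)\in E]\le e^\epsilon\Pr[Q(z')\in E]$ for all records $z,z'$ and events $E$. In a noninteractive $\epsilon$-LDP protocol, $\epsilon$-LDP randomizers $Q_1,\dots,Q_n$ are chosen independently of the data, possibly with public coins. Player $i$ sends $Q_i(z_i)$, using her own independent coins. The server computes $\wpriv$ from the messages and the public coins.
\end{definition}

Throughout, $\epsilon\le1$. The first lemma lets us pass between the two notions of risk.

\begin{lemma}\label{lem:uc}
Under Assumption 1, if $D\sim\cP^n$ and $n\ge32k/\alpha^2$, then $\E\sup_{w\in\cC}|\Err_\cP(w)-\Err_D(w)|\le\alpha$.
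\end{lemma}
\begin{proof}
The vector contraction inequality of \citet{Maurer16} states that, for $1$-Lipschitz $g_i:\R^k\to\R$ and any maps $F_i$ into $\R^k$,
\[
\E\sup_w\sum_i\zeta_ig_i(F_i(w))\le\sqrt2\,\E\sup_w\sum_i\ip{\zeta_i'}{F_i(w)},
\]
where $\zeta_i\in\{\pm1\}$ and $\zeta'_i\in\{\pm1\}^k$ are independent and uniform. For $F_i(w)=U_{z_i}w$, the right side is at most $\sqrt2\,\E\|\sum_iU_{z_i}^T\zeta_i'\|\le\sqrt{2nk}$. Put $\Delta=L_\cP-L(\cdot\,;D)$. By symmetrization, $\E\sup\Delta$ and $\E\sup(-\Delta)$ are each at most $2\sqrt{2k/n}\le\alpha/2$. Finally, $|\Err_\cP-\Err_D|\le\sup\Delta+\sup(-\Delta)$.
\end{proof}

Both lower bounds use the following form of a standard information bound \citep{DJW13,ENU20}.

\begin{lemma}\label{lem:info}
Let $v$ be a random parameter, and let $P_v,P'_v$ be distributions on records. Suppose that $\E_v(P_v\phi-P'_v\phi)^2\le\Delta^2$ for every fixed function $\phi$ with $|\phi|\le1$. Run a noninteractive $\epsilon$-LDP protocol on $n$ i.i.d.\ records from $P_v$, or from $P'_v$. The KL divergence between the two resulting laws of $(v,\wpriv)$ is at most $9n\epsilon^2\Delta^2$.
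\end{lemma}
\begin{proof}
Condition on the public coins. Fix a randomizer $Q$ and a record $z_0$, and let $\mu$ be the law of $Q(z_0)$. Then $Q(z)$ has a density $q(o|z)\in[e^{-\epsilon},e^\epsilon]$ with respect to $\mu$. The function $\phi_o(z)=(q(o|z)-1)/(e^\epsilon-1)$ is bounded by $1$ and does not depend on $v$. Since KL divergence is at most $\chi^2$ divergence,
\[
\E_v\,\mathrm{KL}(QP_v\,\|\,QP_v')\le e^\epsilon(e^\epsilon-1)^2\int\E_v(P_v\phi_o-P_v'\phi_o)^2\,d\mu(o)\le9\epsilon^2\Delta^2 .
\]
Given $v$, the messages are independent, so their divergences add. The data processing inequality finishes the proof.
\end{proof}

\section{Main Results}

Section~\ref{sec:upper} proves part (a) of Theorem~\ref{thm:main}. Sections~\ref{sec:dim} and~\ref{sec:exp} prove one lower bound for each of its two terms, and Section~\ref{sec:hinge} deduces part (b). Auxiliary notation is local to each subsection.

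\subsection{Sample Complexity for Convex Losses of Rank $k$}\label{sec:upper}

Subtracting $g_z(0)$ changes no excess risk, so we assume $g_z(0)=0$. Set
\[
\eta=\frac\alpha{14},\quad\lambda=\frac{\pi k}{\eta},\quad m=\min\{p,\lambda\},\quad
\sigma^2=\frac m{\lambda^2},\quad\tau^2=\sigma^2+\frac1p,\quad H=\Big(1+\frac\lambda p\Big)^p .
\]
By \eqref{eq:Phi}, and by the monotonicity of $(1+\lambda/t)^t$ applied at $t=m$ and $t=k$,
\begin{equation}\label{eq:H}
H\le\Phi^{44},\qquad 2^m\le H,\qquad(\lambda/k)^k\le H .
\end{equation}

The server will see each loss through Gaussian smoothing at scale $\sigma$, which by itself could cause too much bias. The player therefore replaces her loss by a function $h$ that compensates for the smoothing in advance.

\begin{lemma}\label{lem:deconv}
Let $g:\R^k\to\R$ be convex and $1$-Lipschitz with $g(0)=0$. There are functions $\bar g,h:\R^k\to\R$ such that
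\begin{enumerate}
\item $\bar g$ is convex, differentiable and $1$-Lipschitz, and $|\bar g-g|\le\eta$;
\item $h$ is continuous and $|h|\le H^3$;
\item the function $h^\sigma(u)=\E_{N\sim\cN(0,I_k)}h(u+\sigma N)$ satisfies $\|\nabla h^\sigma-\nabla\bar g\|\le\eta$ on $\B_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $a=\lambda/(2\sqrt k)$ and $\varphi(t)=a^{-1/2}\cos(\frac{\pi t}{2a})\mathbf 1_{|t|\le a}$. By Plancherel's theorem, $|\hat\varphi|^2/(2\pi)$ is an even probability density on $\R$ with second moment $\int(\varphi')^2=\pi^2k/\lambda^2$. Its Fourier transform is $\varphi*\varphi$, which vanishes outside $[-2a,2a]$. Let $K$ be the product of $k$ copies of this density. Then $\int\|u\|^2K(u)\,du=\eta^2$, $|\hat K|\le1$, and $\hat K$ vanishes outside $\lambda\B_k$. The function $\bar g=g*K$ satisfies item 1, and its gradient is the continuous function $(\nabla g)*K$.

Let $g_0(u)$ be $g(u)$ clipped to the interval with endpoints $\pm[4-\|u\|]_+$. Since $|g(u)|\le\|u\|$, the function $g_0$ is $1$-Lipschitz, equals $g$ on $2\B_k$, is bounded by $2$, and vanishes outside $4\B_k$. Define the real function
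\[
h(u)=(2\pi)^{-k}\int\hat g_0(\xi)\hat K(\xi)\,e^{\sigma^2\|\xi\|^2/2}\,e^{\mathrm{i}\ip\xi u}\,d\xi .
\]
We have $|\hat g_0|\le2\cdot4^k\,\mathrm{vol}(\B_k)$ and $\mathrm{vol}(\B_k)^2\le(2\pi e/k)^k$. Therefore
\[
|h|\le2(4e\lambda/k)^ke^{m/2}\le(\lambda/k)^{2k}\,2^m\le H^3,
\]
using $\lambda/k\ge8e$ and \eqref{eq:H}. Gaussian smoothing cancels the factor $e^{\sigma^2\|\xi\|^2/2}$, so $h^\sigma=g_0*K$. For $u\in\B_k$, Markov's inequality gives
\[
\|\nabla h^\sigma(u)-\nabla\bar g(u)\|=\|((\nabla g_0-\nabla g)*K)(u)\|\le2\int_{\|u'\|\ge1}K(u')\,du'\le2\eta^2\le\eta.\qedhere
\]
\end{proof}

Let $\rho_w$ be the density of $\cN(w,\sigma^2I_p)$ divided by the density of $\cN(0,\tau^2I_p)$. Let $\Pi_V$ denote orthogonal projection on a subspace $V$.

\begin{lemma}\label{lem:weights}
If $W\sim\cN(0,\tau^2I_p)$ and $w\in\B_p$, then
$\E\big[\rho_w(W)^2\|\Pi_V(W-w)\|^2\big]\le H^3(1+\dim V)$.
\end{lemma}
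\begin{proof}
Put $q=2\tau^2-\sigma^2\ge\tau^2$. Completing the square shows that the measure $\rho_w^2\,d\cN(0,\tau^2I_p)$ equals
\[
R\cdot\cN\Big(w+\frac{\sigma^2}{q}w,\ \frac{\sigma^2\tau^2}{q}I_p\Big),\qquad
R=\Big(\frac{\tau^2}{\sigma\sqrt q}\Big)^pe^{\|w\|^2/q}\le\Big(\frac\tau\sigma\Big)^pe^{1/\tau^2}.
\]
Since $\sigma^2/q\le1$ and $\sigma^2\tau^2/q\le\sigma^2\le1$, the expectation in the lemma is at most $R(1+\dim V)$. In each of the cases $m=p$ and $m=\lambda$ we have $\tau^2/\sigma^2=1+\lambda^2/(pm)\le(1+\lambda/p)^2$ and $\tau^{-2}\le m$. Thus $R\le He^m\le H^3$.
\end{proof}

Let $\kappa=\tanh(\epsilon/4)\ge\epsilon/5$. For $t\in[-1,1]$, let $\mathrm{RR}(t)$ be a fresh random sign with mean $\kappa t$. Write $U_i,g_i$ for the matrix and function of player $i$, and $\bar g_i,h_i$ for the functions that Lemma~\ref{lem:deconv} constructs from $g_i$. Finally, set
\[
\Sigma=\frac1n\sum_iU_i^TU_i,\qquad \bar L(w)=\frac1n\sum_i\bar g_i(U_iw),\qquad
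S^2=\frac{H^9(1+k/\eta^2)}{\kappa^2\sigma^4},\qquad T=\lceil\eta n\rceil .
\]
The protocol is Algorithm~\ref{alg}. The inner product of matrices is the Frobenius inner product.

\begin{algorithm}[ht]
\caption{Subspace-LDP}\label{alg}
\begin{algorithmic}[1]
\FOR{each player $i\in[n]$}
\STATE Draw $G_i\in\R^{p\times p}$ with i.i.d.\ $\cN(0,1)$ entries and, independently, $W_i\sim\cN(0,\tau^2I_p)$.
\STATE Let $a_i=\mathrm{RR}\big(\mathrm{sign}\ip{G_i}{U_i^TU_i}\big)$ and $b_i=\mathrm{RR}\big(h_i(U_iW_i)/H^3\big)$. Send $(G_i,a_i,W_i,b_i)$.
\ENDFOR
\STATE The server forms $\tilde\Sigma=\frac{\sqrt{\pi k/2}}{\kappa n}\sum_ia_i\frac{G_i+G_i^T}2$.
\STATE Let $V$ be the span of the eigenvectors of $\tilde\Sigma$ with eigenvalue above $2\eta^2$. Fix any $w_1\in\cC$.
\FOR{$t=1,\dots,T$}
\STATE Choose $i$ uniformly among the players not yet chosen.
\STATE $\xi_t=\frac{H^3b_i}{\kappa\sigma^2}\,\rho_{w_t}(W_i)\,\Pi_V(W_i-w_t)$.
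\STATE Let $w_{t+1}$ be the point of $\cC$ nearest to $w_t-\frac2{S\sqrt T}\,\xi_t$.
\ENDFOR
\RETURN $\wpriv=\frac1T\sum_{t=1}^Tw_t$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:oracle}
Fix the dataset, and let $\mathcal E$ be the event $\|\tilde\Sigma-\Sigma\|\le\eta^2$.
\begin{enumerate}
\item $\Pr[\mathcal E^c]\le2\cdot9^p\exp(-cn\kappa^2\eta^4/k)$.
\item Let $\E_t$ denote expectation given all pairs $(G_i,a_i)$ and the first $t-1$ iterations. On $\mathcal E$,
\[
\|\E_t\xi_t-\nabla\bar L(w_t)\|\le5\eta\qquad\text{and}\qquad\E_t\|\xi_t\|^2\le S^2 .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The matrix $U_i^TU_i$ has Frobenius norm $\sqrt k$. By rotation invariance of the Gaussian, $\E[a_iG_i]=\kappa\sqrt{2/(\pi k)}\,U_i^TU_i$, so $\E\tilde\Sigma=\Sigma$. For a unit vector $u$, the variables $a_iu^TG_iu$ are independent, and their absolute values are distributed as $|\cN(0,1)|$. They are therefore subgaussian with an absolute constant, and
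\[
\Pr\big[|u^T(\tilde\Sigma-\Sigma)u|>\eta^2/2\big]\le2\exp(-cn\kappa^2\eta^4/k).
\]
The unit sphere has a $\frac14$-net of size at most $9^p$, and every symmetric matrix $A$ satisfies $\|A\|\le2\max_u|u^TAu|$ over this net. A union bound proves item 1.

Now suppose that $\mathcal E$ holds. Every unit vector $u\in V$ has $u^T\Sigma u\ge\eta^2$, and $\mathrm{tr}\,\Sigma=k$, so $\dim V\le k/\eta^2$. The pair $(W_i,b_i)$ of a player not yet chosen is independent of everything conditioned on. Lemma~\ref{lem:weights} then gives the bound on $\E_t\|\xi_t\|^2$.

For the mean, fix $i$ and $w$. Differentiating the Gaussian density, and using $U_iU_i^T=I_k$, we get
\[
\E\Big[\frac{H^3b_i}{\kappa\sigma^2}\rho_w(W_i)(W_i-w)\Big]
=\E_{W\sim\cN(w,\sigma^2I_p)}\Big[h_i(U_iW)\frac{W-w}{\sigma^2}\Big]
=U_i^T\nabla h_i^\sigma(U_iw).
\]
By Lemma~\ref{lem:deconv}, this is within $\eta$ of $U_i^T\nabla\bar g_i(U_iw)$, a vector of norm at most $1$. Fewer than $\eta n$ players have been chosen, so the average of the latter vectors over the remaining players is within $2\eta$ of $\nabla\bar L(w)$. Hence $\|\E_t\xi_t-\Pi_V\nabla\bar L(w_t)\|\le3\eta$. Lastly, every unit vector $u\perp V$ satisfies
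\[
|\ip{\nabla\bar L(w_t)}u|\le\frac1n\sum_i\|U_iu\|\le\sqrt{u^T\Sigma u}\le\sqrt3\,\eta .
\]
Removing $\Pi_V$ thus adds less than $2\eta$.
\end{proof}

\begin{theorem}\label{thm:upper}
Algorithm~\ref{alg} is noninteractive and $\epsilon$-LDP. Under Assumption 1, if $\alpha\le\frac12$ and $n\ge C\epsilon^{-2}(kp/\alpha^4+\Phi^C)$, then $\E\,\Err_D(\wpriv)\le\alpha$ for every dataset $D$.
\end{theorem}
\begin{proof}
The pair $(G_i,W_i)$ is independent of the record. Given this pair, the two signs are independent, and each takes each value with probability in $[\frac{1-\kappa}2,\frac{1+\kappa}2]$. Privacy follows from $(\frac{1+\kappa}{1-\kappa})^2=e^\epsilon$.

Since $\sigma^{-2}\le\lambda^2$, \eqref{eq:Phi} and \eqref{eq:H} give $S^2\le\Phi^{O(1)}/\epsilon^2$. For a large enough $C$, the assumption on $n$ therefore ensures that $T\ge4S^2/\eta^2$. By item 1 of Lemma~\ref{lem:oracle}, it also ensures that $\Pr[\mathcal E^c]\le\eta/2$.

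Let $w^*$ minimize $L(\cdot\,;D)$ over $\cC$. Projection on $\cC$ does not increase the distance to $w^*$, and $\|w_1-w^*\|\le2$. Expanding $\|w_{t+1}-w^*\|^2$ and summing over $t$ gives
\[
\sum_{t=1}^T\ip{\xi_t}{w_t-w^*}\le S\sqrt T+\frac1{S\sqrt T}\sum_{t=1}^T\|\xi_t\|^2 .
\]
On $\mathcal E$, convexity and Lemma~\ref{lem:oracle} give $\bar L(w_t)-\bar L(w^*)\le\E_t\ip{\xi_t}{w_t-w^*}+10\eta$. Hence
\[
\E[\bar L(\wpriv)-\bar L(w^*)\mid\mathcal E]\le2S/\sqrt T+10\eta\le11\eta .
\]
Replacing $\bar L$ by $L(\cdot\,;D)$ adds at most $2\eta$. The excess risk never exceeds $2$, so $\mathcal E^c$ contributes at most $\eta$. The total is $14\eta=\alpha$.
\end{proof}

Theorem~\ref{thm:upper} is part (a) of Theorem~\ref{thm:main} for the empirical risk. Applying it and Lemma~\ref{lem:uc} with $\alpha/2$ gives part (a) for the population risk.

\begin{remark}
If $G_i$ and $W_i$ are public coins, each player sends two bits. The server computes one eigendecomposition and takes at most $n$ projected gradient steps. A player evaluates the Fourier integral defining $h_i$ at one point of $\R^k$. We treat this evaluation as exact and do not analyze its running time.
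\end{remark}

\subsection{Lower Bound for the Dimension Term}\label{sec:dim}

The term $kp/\alpha^4$ arose from estimating a second moment matrix to accuracy $\alpha^2$. To show that it is necessary, we hide a direction in one of $k$ vectors with a random sign, so that first moments carry no information about it.

\begin{theorem}\label{thm:dim}
Let $\alpha\le1/24$, $p\ge2k/\alpha^2$ and $\cC=\B_p$. There is a loss satisfying Assumption 1 for which every noninteractive $\epsilon$-LDP protocol with $\E\,\Err_\cP(\wpriv)\le\alpha$ for all $\cP$ has $n\ge ckp/(\epsilon^2\alpha^4)$.
\end{theorem}
\begin{proof}
After discarding a coordinate if necessary, $p$ is even and $p\ge k/\alpha^2\ge576$. Let $a=24\alpha$. Draw $u$ uniformly from the cube $\Omega=\{\pm p^{-1/2}\}^p$. Write $u=u'+u''$, where $u'$ is supported on the first half of the coordinates and $u''$ on the second half. A record from $P_u$ has one of two types, each with probability $\frac12$.
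\begin{itemize}
\item[(A)] The record is $u'$, and the loss is $-a\ip{u'}w$.
\item[(B)] The record is $(x_1,\dots,x_k)\in\Omega^k$, and the loss is $\max_j|\ip{x_j}w|$. To draw it, pick $J\in[k]$ and $\zeta\in\{\pm1\}$ independently and uniformly. Given these, all $kp$ coordinates are independent, $x_J$ has mean $\zeta au$, and the other $x_j$ are uniform. The record does not include $J$ or $\zeta$.
\end{itemize}
Both losses satisfy Assumption 1. Define $P'_u$ in the same way, except that records of type B are uniform on $\Omega^k$. Then $P'_u$ depends only on $u'$.

\emph{An accurate output is correlated with $u''$.}
Given $u,J,\zeta$, each $\ip{x_j}w$ has variance at most $1/p$. The expected loss of type B is therefore within $\sqrt{k/p}\le\alpha$ of $a|\ip uw|$. So $L_{P_u}(w)$ is within $\alpha/2$ of
\[
\frac a2\big(|\ip uw|-\ip{u'}w\big).
\]
This expression is at least $\frac a2\ip{u''}w$, and it equals $-a/4$ at the unit vector $u'-u''$. Thus
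\[
\Err_{P_u}(w)\ge\frac a2\ip{u''}w+\frac a4-\alpha .
\]
By Markov's inequality, under $P_u$ the event $\ip{u''}{\wpriv}\le-\frac14$ has probability at least $\frac12$. Under $P_u'$ the output is independent of $u''$, so by Hoeffding's inequality this event has probability at most $e^{-p/32}$. The KL divergence between the two laws of $(u,\wpriv)$ is therefore at least $p/64-\ln2\ge p/128$.

\emph{The messages carry little information.}
Let $\phi:\Omega^k\to[-1,1]$. For $S\subseteq[p]$, let $\chi_S(x)=\prod_{l\in S}(\sqrt p\,x(l))$. For $S\ne\emptyset$, let $\phi_{j,S}$ be the coefficient of $\chi_S(x_j)$ in the Walsh expansion of $\phi$. Under the law of type B, a character involving two or more of the vectors $x_j$ has mean zero. The character $\chi_S(x_j)$ has mean $a^{|S|}\chi_S(u)/k$ if $|S|\ge2$ is even, and mean zero if $|S|$ is odd. Hence the mean of $\phi$ under type B, minus its uniform mean, is
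\[
\sum_{|S|\ge2\text{ even}}a^{|S|}\chi_S(u)\,\frac1k\sum_{j=1}^k\phi_{j,S}.
\]
By orthonormality, Cauchy--Schwarz and Parseval's identity, its mean square over $u$ is at most $\frac{a^4}k\sum_{j,S}\phi_{j,S}^2\le a^4/k$. Records of type A are the same under $P_u$ and $P'_u$. So Lemma~\ref{lem:info} applies with $\Delta^2=a^4/k$, and $9n\epsilon^2a^4/k\ge p/128$.
\end{proof}

\subsection{Lower Bound for the Exponential Term}\label{sec:exp}

We first hide one bit $s$ in the size of the residual of a random linear equation in an unknown $v\in\R^m$. We then combine about $k$ such equations with a code, so that the two hypotheses differ only in parities of many hidden bits. Let $I=[-m^{-1/2},m^{-1/2}]^m\subseteq\B_m$. The $L^2$ norms on $I$ and on $I\times[-2,2)$ refer to the uniform probability measures.

\begin{lemma}\label{lem:gadget}
There is an absolute constant $c_0>0$ with the following property. Let $0<a\le\frac12$, $\Lambda=\lfloor c_0/a\rfloor$ and $2\le m\le\Lambda$. For $v\in I$ and $s\in\{0,1\}$ there are distributions $\mu_{v,s}$ of a pair $(x,y)\in I\times[-2,2)$ such that
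\begin{enumerate}
\item $x$ is uniform on $I$;
\item $(x,y)$ can be coupled with a uniform sign $\zeta$ so that $\E|\ip xv-y-as\zeta|\le a/640$;
\item $(\mathsf D\phi)(v)=\frac12(\mu_{v,0}\phi-\mu_{v,1}\phi)$ defines an integral operator with bounded kernel, whose $L^2\to L^2$ norm is at most $\beta:=2(m/\Lambda)^{m/4}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a real even Schwartz function $\Psi$ with $\hat\Psi=1$ on $[-1,1]$. For $R\ge1$ let $\Psi_R(r)=\Psi(r/R)/R$. With $\delta_t$ the point mass at $t$, put $\omega=\frac12(\delta_1+\delta_{-1})-\delta_0$ and $\psi=\omega*\Psi_R$. Then $\int\psi=0$. Since $\psi(r)=\frac12\int_{-1}^1(1-|t|)\Psi_R''(r+t)\,dt$, we also have $\int(1+|r|)|\psi(r)|\,dr\le C/R$.

Let $\psi_+$ and $\psi_-$ be the positive and negative parts of $\psi$. The measures
\[
\delta_0+\psi_+(r)\,dr\qquad\text{and}\qquad\tfrac12(\delta_1+\delta_{-1})+\psi_-(r)\,dr
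\]
have equal mass. Normalize them, convolve them with the uniform law on $[-1/R,1/R]$, and call the results $\nu_0$ and $\nu_1$. The transform $\hat\nu_1-\hat\nu_0$ contains the factor $\hat\omega(\xi)-\hat\psi(\xi)=\hat\omega(\xi)(1-\hat\Psi(R\xi))$, so it vanishes for $|\xi|\le1/R$. Moreover, $r\sim\nu_s$ can be coupled with a uniform sign $\zeta$ so that
\[
\E|r-s\zeta|\le\int(1+|r|)|\psi(r)|\,dr+\frac1R .
\]
Fix an absolute $R$ that makes this at most $1/4480$, and put $c_0=2/(\pi R)$.

To sample $\mu_{v,s}$, draw $x\in I$ uniformly and $r\sim\nu_s$ independently. Let $y$ be the representative in $[-2,2)$ of $\ip xv-ar$ modulo $4$. Item 1 is immediate. If $|ar|<1$, then $\ip xv-y=ar$. Otherwise $a|r-s\zeta|\ge\frac12$, while $|\ip xv-y-as\zeta|\le\frac72$. In both cases $|\ip xv-y-as\zeta|\le7a|r-s\zeta|$, which proves item 2.

Because of the final convolution, $ar$ modulo $4$ has a bounded density. So $\mathsf D$ has a bounded kernel and is continuous on $L^2$. It suffices to bound it on finite sums $\phi(x,y)=\sum_{l\in\mathbb Z}\phi_l(x)e^{\mathrm{i}\pi ly/2}$, for which $\|\phi\|_2^2=\sum_l\|\phi_l\|_2^2$. We have
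\[
(\mathsf D\phi)(v)=\sum_{|l|>\Lambda}\tfrac12(\hat\nu_0-\hat\nu_1)(\pi la/2)\,F_l(v),\qquad
F_l(v)=\E_x\big[\phi_l(x)e^{\mathrm{i}\pi l\ip xv/2}\big].
\]
Both $x$ and $v$ have density $(\sqrt m/2)^m$ on $I$. Extending the integral over $v$ to $\R^m$ and applying Plancherel's theorem gives
\[
\|F_l\|_2^2\le(m/4)^m(4/|l|)^m\|\phi_l\|_2^2=(m/|l|)^m\|\phi_l\|_2^2 .
\]
Since $\frac12|\hat\nu_0-\hat\nu_1|\le1$, the triangle and Cauchy--Schwarz inequalities give
\[
\|\mathsf D\|^2\le\sum_{|l|>\Lambda}\Big(\frac m{|l|}\Big)^m\le\frac{2m}{m-1}\Big(\frac m\Lambda\Big)^{m-1}\le4\Big(\frac m\Lambda\Big)^{m/2}.\qedhere
\]
\end{proof}

For a distribution $\pi$ on $\{0,1\}^d$ and $S\subseteq[d]$, write $\hat\pi(S)=\E_{s\sim\pi}(-1)^{\sum_{j\in S}s_j}$.

\begin{lemma}\label{lem:code}
There is an absolute constant $\gamma\in(0,1)$ such that for every $d\ge1$ there are a nonempty set $\cK\subseteq\{0,1\}^d$ and distributions $\pi_0,\pi_1$ on $\{0,1\}^d$ with the following properties.
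\begin{enumerate}
\item $\hat\pi_0(S)=\hat\pi_1(S)$ whenever $|S|<\gamma d$.
\item Let $M(r)=\frac1d\max_{u\in\cK}\ip ur$. Let $A_b=\E\,M(s_1\theta_1,\dots,s_d\theta_d)$, where $s\sim\pi_b$ and $\theta$ is independent and uniform on $\{0,1\}^d$. Then $A_1-A_0\ge1/20$.
\end{enumerate}
For $d=1$ one can take $M(r)=r$.
\end{lemma}
\begin{proof}
Let $q=\lfloor d/200\rfloor$ and $\gamma_1=10^{-4}$. Draw $Y\in\mathbb F_2^{d\times q}$ uniformly and let $\cK$ be its column space. By Hoeffding's inequality, the probability that $\cK$ contains a word of weight above $0.6d$ is at most $2^qe^{-0.02d}$. The probability that some nonempty set of at most $\gamma_1d$ rows sums to zero is at most $2^{-q}(e/\gamma_1)^{\gamma_1d}$. Both bounds tend to zero. So there is an absolute $d_0\ge1/\gamma_1$ such that for every $d>d_0$ some $Y$ avoids both events. Set $\gamma=1/d_0$.

For $d>d_0$, fix such a $Y$. Let $\pi_1$ be uniform on $\cK$ and $\pi_0$ uniform on $\{0,1\}^d$. For $0<|S|\le\gamma_1d$, both coefficients in item 1 are zero. In particular each $s_j$ is uniform under $\pi_1$, and choosing $u=s$ gives $A_1\ge1/4$. Under $\pi_0$, the products $s_j\theta_j$ are independent bits of mean $1/4$. The maximal inequality for subgaussian variables gives
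\[
A_0\le\frac{0.6}4+\sqrt{\frac{\ln|\cK|}{2d}}\le0.15+\sqrt{\frac{\ln2}{400}}<0.2 .
\]

For $d\le d_0$, take $\cK=\{(1,\dots,1)\}$ and let $\pi_b$ be the point mass at $(b,\dots,b)$. Item 1 then concerns only $S=\emptyset$, and $A_1-A_0=1/2$.
\end{proof}

\begin{theorem}\label{thm:exp}
There are absolute constants $c_1,\alpha_1>0$ such that the following holds for $p\ge3$, $1\le k\le p$, $\alpha\le\alpha_1$ and $\cC=\B_p$. There is a loss satisfying Assumption 1 for which every noninteractive $\epsilon$-LDP protocol with $\E\,\Err_\cP(\wpriv)\le\alpha$ for all $\cP$ has $n\ge\Phi^{c_1}/(18\epsilon^2)$.
\end{theorem}
\begin{proof}
Set
\[
a=5760\alpha,\quad\Lambda=\Big\lfloor\frac{c_0}a\Big\rfloor,\quad
d=\min\Big\{k,\Big\lfloor\frac{p-1}2\Big\rfloor\Big\},\quad
m=\min\Big\{\Big\lfloor\frac{p-1}d\Big\rfloor,\Big\lfloor\frac\Lambda3\Big\rfloor\Big\}.
\]
Then $d\ge k/4$ and $dm+1\le p$. For small $\alpha_1$ we also have $a\le\frac12$ and $m\ge2$. Take $\mu_{v,s}$ and $\beta$ from Lemma~\ref{lem:gadget}, take $M,\pi_b,A_b$ from Lemma~\ref{lem:code}, and let $\bar A=(A_0+A_1)/2$.

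\emph{The instance.}
Write $w=(w_1,\dots,w_d,t)$ with $w_j\in\R^m$ and $t\in\R$. Any remaining coordinates are unused. Draw $v=(v_1,\dots,v_d)$ uniformly from $I^d$. For $b\in\{0,1\}$, a record from $P_{v,b}$ has one of three types, each with probability $\frac13$.
\begin{itemize}
\item[(A)] The record is $(x_j,\ip{x_j}{v_j})_{j\le d}$, with the $x_j$ independent and uniform on $I$. Its loss is
\[
\frac1{3d}\sum_{j}\big|2\sqrt d\ip{x_j}{w_j}-\ip{x_j}{v_j}\big| .
\]
\item[(B)] Draw $s\sim\pi_b$, and then draw $(x_j,y_j)\sim\mu_{v_j,s_j}$ independently for $j\le d$. The record is $(x_j,y_j)_{j\le d}$ and does not include $s$. Its loss is
\[
\frac13M\Big(\Big(\Big[2\sqrt d\ip{x_j}{w_j}-y_j-a\frac{1+t}2\Big]_+\Big)_{j\le d}\Big).
\]
\item[(C)] The record is a fixed symbol, and its loss is $a\bar At/6$.
\end{itemize}
The function $M$ is convex, coordinatewise nondecreasing, positively homogeneous, and $\frac1d$-Lipschitz for the $\ell_1$ norm. Together with $\sum_j\|w_j\|\le\sqrt d\,\|w\|$, this shows that all three losses are convex and $1$-Lipschitz. Each depends on at most $d\le k$ linear forms, so Assumption 1 holds.

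\emph{No point is accurate for both values of $b$.}
Fix $v$. Let $F(w)$ and $F_b(w)$ be three times the expected losses of types A and B. Then $9L_{P_{v,b}}(w)=F(w)+F_b(w)+a\bar At/2$. Put $w^\circ(t)=(v_1/(2\sqrt d),\dots,v_d/(2\sqrt d),t)$. The $x_j$ have the same marginal law in types A and B, so the Lipschitz property of $M$ gives $|F_b(w)-F_b(w^\circ(t))|\le F(w)$. Since $F(w^\circ(t))=0$,
\begin{equation}\label{eq:pin}
L_{P_{v,b}}(w)\ge L_{P_{v,b}}(w^\circ(t)).
\end{equation}
For $|t|\le1$, $s_j\in\{0,1\}$ and a sign $\zeta_j$, we have $[as_j\zeta_j-a\frac{1+t}2]_+=a\frac{1-t}2s_j\mathbf 1_{\zeta_j=1}$. Apply the coupling of Lemma~\ref{lem:gadget} independently in each block. It shows that $F_b(w^\circ(t))$ is within $a/640$ of $a\frac{1-t}2A_b$, so
\begin{equation}\label{eq:lin}
\Big|9L_{P_{v,b}}(w^\circ(t))-\frac a2\big(A_b-(A_b-\bar A)t\big)\Big|\le\frac a{640}.
\end{equation}
By \eqref{eq:pin} and \eqref{eq:lin}, every $w\in\B_p$ satisfies $9L_{P_{v,0}}(w)+9L_{P_{v,1}}(w)\ge a\bar A-a/320$. On the other hand, $w^\circ(\pm\frac12)\in\B_p$, and \eqref{eq:lin} gives
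\[
9L_{P_{v,0}}(w^\circ(-\tfrac12))+9L_{P_{v,1}}(w^\circ(\tfrac12))\le a\bar A-\frac a4(A_1-A_0)+\frac a{320}.
\]
Since $A_1-A_0\ge1/20$, it follows that $\Err_{P_{v,0}}(w)+\Err_{P_{v,1}}(w)\ge a/1440=4\alpha$ for all $v$ and all $w\in\B_p$.

Let $\mathrm{TV}$ be the total variation distance between the laws of $(v,\wpriv)$ for $b=0$ and $b=1$. Integrating the last inequality against the minimum of these two laws gives $2\alpha\ge4\alpha(1-\mathrm{TV})$. So $\mathrm{TV}\ge\frac12$, and by Pinsker's inequality the KL divergence between the two laws is at least $\frac12$.

\emph{The messages carry little information.}
Let $E=m\ln(\Lambda/m)$, so that $\beta=2e^{-E/4}$. The function $x\ln(\Lambda/x)$ is increasing on $[2,\Lambda/3]$, so $E\ge2\ln(\Lambda/2)$. For small $\alpha_1$ we therefore have $\beta\le1$ and $2\beta^\gamma\le e^{-\gamma E/8}$.

Write $\mu_{v_j,s_j}=\bar\mu_{v_j}+(-1)^{s_j}D_{v_j}$, where $\bar\mu_{v_j}=\frac12(\mu_{v_j,0}+\mu_{v_j,1})$ and $D_{v_j}=\frac12(\mu_{v_j,0}-\mu_{v_j,1})$. By Lemma~\ref{lem:code}, the difference between the two laws of type B is
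\[
\sum_{|S|\ge\gamma d}\big(\hat\pi_0(S)-\hat\pi_1(S)\big)\bigotimes_{j\in S}D_{v_j}\otimes\bigotimes_{j\notin S}\bar\mu_{v_j}.
\]
Integrate a function $\phi$ with $|\phi|\le1$ against the product measure indexed by $S$, with $(v_j)_{j\notin S}$ held fixed. The integrations against the probability measures $\bar\mu_{v_j}$ leave a function bounded by $1$. The remaining integrations apply the operator $\mathsf D^{\otimes|S|}$, whose norm is at most $\beta^{|S|}$. The result therefore has $L^2$ norm at most $\beta^{\gamma d}$ as a function of $v$.

There are at most $2^d$ sets $S$, each with a coefficient of size at most $2$. Types A and C do not depend on $b$. So Lemma~\ref{lem:info} applies with $\Delta=\frac23\cdot2^d\beta^{\gamma d}\le e^{-\gamma dE/8}$, and it yields
\[
n\ge e^{\gamma dE/4}/(18\epsilon^2).
\]

It remains to check that $dE\ge c\ln\Phi$. If $m=\lfloor\Lambda/3\rfloor$, then $dE\ge dm\ge ck/\alpha\ge c\ln\Phi$. Otherwise $m=\lfloor(p-1)/d\rfloor$, and $dm\ge(p-1)/2\ge p/3$. In that case $\Lambda/m\ge3$, and $\Lambda/m\ge\Lambda d/p\ge c'k/(\alpha p)$ for an absolute $c'\in(0,1]$. Hence
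\[
(\Lambda/m)^2\ge1+\frac{c'k}{\alpha p}\ge\Big(1+\frac k{\alpha p}\Big)^{c'},
\]
which gives $dE\ge\frac{c'}6\ln\Phi$.
\end{proof}

\subsection{Extension to the Hinge Loss and the Empirical Risk}\label{sec:hinge}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
\emph{Population risk.}
Let $p_1=\max\{3,\lceil6/c_1\rceil\}$, and suppose that $p\ge p_1$ and $\alpha\le\min\{\alpha_1,1/24\}$. If $p\ge2k/\alpha^2$, both Theorem~\ref{thm:dim} and Theorem~\ref{thm:exp} apply, and we use the one with the larger bound. If $p<2k/\alpha^2$, then
\[
\frac{kp}{\alpha^4}\le2\Big(\frac k\alpha\Big)^6\le2p_1^6\Big(1+\frac k{\alpha p_1}\Big)^6\le2p_1^6\,\Phi^{c_1},
\]
so Theorem~\ref{thm:exp} alone suffices. In both cases $n\ge c\epsilon^{-2}(kp/\alpha^4+\Phi^c)$.

\emph{Hinge loss.}
Take the instances above with $k=1$ in dimension $p-1$, and let $L$ be the population risk of one of them. Every loss in these instances is of the form $[A(w)]_+$, $|A(w)|$ or $\ip xw$, where $A(w)=\ip xw+b$, $\|x\|\le1$ and $|b|\le1$. On the ball, $\ip xw=[\ip xw+1]_+-1$, so the third form reduces to the first. Each player converts her record into a hinge loss record with label $1$, in three steps.

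First, she replaces $|A|$ by $[A]_+$ or $[-A]_+$, and replaces an original loss $[A]_+$ by $[A]_+$ or $[0]_+$. Each choice is made by a fair coin. The risk becomes $L/2$ plus a constant.

Second, she encodes $[A]_+$ by $\tilde x=(-x/6,\,(5-b)/8)\in\B_p$. At a point $\tilde w=(0.6w,0.8)$ of the slice $Z=\{\tilde w\in\B_p:\tilde w_p=0.8\}$, the hinge loss of this record is $[\frac12-\ip{\tilde w}{\tilde x}]_+=[A(w)]_+/10$.

Third, with probability $\frac{15}{16}$ she discards $\tilde x$ and uses $(0,\frac58)$ or $(0,-\frac5{16})$ instead, chosen by a fair coin. On $\B_p$, the average hinge loss of these two records is $\frac5{32}|\tilde w_p-0.8|+\frac38$.

By concavity, $\sqrt{1-\tilde w_p^2}\le0.6+\frac43|\tilde w_p-0.8|$. So every $\tilde w\in\B_p$ is within distance $\frac73|\tilde w_p-0.8|$ of $Z$. The hinge loss is $1$-Lipschitz and $\frac{15}{16}\cdot\frac5{32}>\frac1{16}\cdot\frac73$. Hence moving $\tilde w$ to the nearest point of $Z$ does not increase the hinge risk. On $Z$, the hinge risk is $L(w)/320$ plus a constant.

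The conversion is local and preserves $\epsilon$-LDP. A protocol with excess hinge risk $\alpha$ in dimension $p$ therefore solves the original instances in dimension $p-1$ with excess risk $320\alpha$. By \eqref{eq:Phi} and $p-1\ge p/2$, we have $\Phi(p-1,1,320\alpha)\ge\Phi(p,1,\alpha)^{1/640}$. This proves the bound for the hinge loss, with $p_0=p_1+1$.

\emph{Empirical risk.}
Let $n^*$ be the sample complexity for excess empirical risk $\alpha$. By Lemma~\ref{lem:uc}, some protocol with $\max\{n^*,\lceil32k/\alpha^2\rceil\}$ players has expected excess population risk at most $2\alpha$. For small $\alpha_0$, the population lower bound at accuracy $2\alpha$ exceeds $\lceil32k/\alpha^2\rceil$. It is therefore a lower bound on $n^*$, and \eqref{eq:Phi} completes the proof.
\end{proof}

\section{Discussion}

The cost of noninteractive private convex learning splits into two parts that add. Finding the directions that matter takes $\Theta(kp/(\epsilon^2\alpha^4))$ players. Learning the risk along those directions takes $\Phi^{\Theta(1)}/\epsilon^2$ players, a number that stays bounded as the dimension grows.

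Our bounds match up to a constant factor in the first part, but only up to a constant in the exponent of the second. In particular, they do not give the exact power of $1/\alpha$ in a fixed dimension. We have also not treated $\epsilon>1$. Finally, the proof of Theorem~\ref{thm:dim} uses the kink of the absolute value, so it leaves open the optimal coefficient of $p$ for smooth losses.

\end{document}
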